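\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Bandits with Few Graph Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{spectral bandit} chooses among $N$ items whose payoffs are smooth on a similarity graph, over a horizon $T\le N$. Spectral Thompson Sampling was proposed as the cheap algorithm for this problem. It spends $N^2$ operations per step and has regret of order $d\sqrt{T\ln N}$, where $d$ is the effective dimension. In this paper, we determine how cheap an algorithm can be. We count the \emph{probes} that a learner makes into the graph, and compare its regret with the minimax regret of a learner that knows the same graph. For weights in $[0,1]$ and regularization $\lambda\le T/N$, we prove that every learner with $B$ probes loses a factor of order $\min\{\sqrt T,N/\sqrt{BT}\}$ on some graph. For $B$ of order at least $N\ln N$, we match this bound on all graphs, up to an additive $\sqrt{\ln N}$, by a spanning-forest algorithm with total running time $O(B)$. Up to logarithms, the optimal regret therefore takes $N^2/T$ operations over the whole horizon, while regret $\sqrt{dT}$ takes $N$. We also find the trade-off for larger $\lambda$ and for learners that can only evaluate pairwise similarities.
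\end{abstract}

\section{Introduction}

Spectral bandits \citep{valko2014} model a recommender that must find a good item long before it can try all of them. The items are the nodes of a similarity graph, and the expected payoff varies little along the edges. Since the number of nodes $N$ exceeds the horizon $T$, the graph is by far the largest object in the problem, and handling it dominates the running time.

The first algorithms were SpectralUCB and SpectralEliminator \citep{valko2014}. Up to logarithms, their regrets are $d\sqrt T$ and $\sqrt{dT}$, where the \emph{effective dimension} $d$ counts the small eigenvalues of the Laplacian. \citet{kocak2014} then introduced SpectralTS in order to save computation. It has regret of order $d\sqrt{T\ln N}$ and spends $N^2$ operations per step. Later, \citet{hanawal2015} and \citet{kocak2020} gave clustered graphs on which regret $\sqrt{dT}$ is unavoidable. These lower bounds are statistical. They leave open how much computation a given regret requires, and even whether the learner has to read the graph. All the algorithms above do read it, since they start from its eigenvectors.

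We answer this question in the query model of sublinear graph algorithms \citep{kaufman2004}, where the learner probes degrees, neighbors and pairs of nodes. A probe takes at least one operation, so a lower bound on probes is an unconditional lower bound on running time, preprocessing included.

Our main contribution is the trade-off between probes and regret (Table~\ref{tab:cost}). With $B$ probes and small regularization, every learner is worse than the optimal one by a factor of order $\min\{\sqrt T,N/\sqrt{BT}\}$ on some graph. We also give an algorithm, SpectralForest, which shows that this factor is the right one. With $B$ of order $N\ln N$, its expected regret is already $\sqrt{dT}$ up to logarithms, and for large $N$ its entire run is cheaper than one step of SpectralTS.

Several ingredients come from earlier work. Hiding a few edges by degree-preserving switches is a standard device in query lower bounds \citep{eden2018}, which we combine with the bandit argument of \citet{auer2002}. SpectralForest uses the algorithm of \citet{wilson1996}. The roots of its forests were studied by \citet{avena2018}, and have been used to subsample, coarsen and smooth graph signals \citep{tremblay2017,avena2020,pilavci2021}. \citet{cesa2013} used random spanning trees for fast node classification. The closest trade-off we know concerns connectivity: sampling $b=\Omega(\ln N)$ neighbors of each node leaves $O(N/b)$ edges between the resulting components, in expectation \citep{holm2019}. None of these graph results bounds the probes needed for a given bandit regret.

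\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & \emph{Regret} & \emph{Total time} & \emph{Probes needed for this regret}\\\hline
SpectralTS & $d\sqrt T$ & $N^2T$ & $N$\\
SpectralForest, small budget & $\sqrt{dT}$ & $N$ & $N$\\
SpectralForest, large budget & minimax for the given graph & $N^2/T$ & $N^2/T$\\\hline
\end{tabular}
\caption{Regret vs.\ computation for $\lambda\le T/N$, without logarithmic factors. The first row omits the eigendecomposition and the dependence on $\lambda$. The last column and the last two rows are proved here.}
\label{tab:cost}
\end{table}

\section{Setting}

We first recall the spectral bandit problem and then say how the graph is accessed. Table~\ref{tab:notation} collects the notation. A graph $\cG$ has nodes $\cV=\{1,\dots,N\}$ and symmetric weights $w_{xy}\in[0,1]$ with $w_{xx}=0$. Let $\deg(x)=\sum_yw_{xy}$, let $\cL$ be the Laplacian, and let $\Lambda=\cL+\lambda I$. For $f\in\R^N$,
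$$\|f\|_\Lambda^2=\sum_{x<y}w_{xy}(f(x)-f(y))^2+\lambda\|f\|_2^2 .$$
Throughout, $2\le T\le N$ and $0<\lambda\le1$. At time $t$, the learner plays a node $a(t)$ and observes $f(a(t))$ plus independent standard Gaussian noise. The unknown payoff function belongs to
$$\cF(\cG)=\{f:\ \|f\|_\Lambda\le1,\ \|f\|_\infty\le1\}.$$
This is the class of \citet{kocak2014}, written in the node basis, with $C=R=1$. The regret of a learner $\cA$ on $\cG$ and the minimax regret of $\cG$ are
$$\cR(\cA,\cG)=\sup_{f\in\cF(\cG)}\E\sum_{t=1}^T\Big(\max_xf(x)-f(a(t))\Big),\qquad \cR^*(\cG)=\inf_\cA\cR(\cA,\cG).$$
The infimum includes learners designed for $\cG$, with no limit on computation.

Our learners know $N$, $T$ and $\lambda$, and see the graph through four kinds of \emph{probes}:
\begin{itemize}
\item a \emph{pair probe} returns $w_{xy}$;
\item a \emph{degree probe} returns $\deg(x)$;
\item a \emph{list probe} returns the $j$-th smallest neighbor of $x$, if there is one;
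\item a \emph{random probe} returns a neighbor $y$ of $x$ with probability $w_{xy}/\deg(x)$.
\end{itemize}
Probes may be adaptive and interleaved with plays. A learner has \emph{budget} $B>0$ if it makes at most $B$ probes in expectation, for every $\cG$ and every $f\in\cF(\cG)$.

\begin{definition}
The \textbf{price} of the budget $B$ is
$$\rho(B)=\inf_{\cA\text{ with budget }B}\ \sup_\cG\ \frac{\cR(\cA,\cG)}{\cR^*(\cG)}\ \ge1 .$$
We write $\rho_{\rm pair}(B)$ when only pair probes are allowed.
\end{definition}

Pair probes describe a recommender that has a similarity function but has not yet built the graph.

\begin{table}[t]
\centering
\begin{tabular}{|ll|}\hline
$B$ & budget of probes\\
$B^*=N^2/(T+\lambda N)$ & critical budget\\
$\cR^*=\cR^*(\cG)$ & minimax regret when $\cG$ is known\\
$\lambda_1\le\dots\le\lambda_N$ & eigenvalues of $\Lambda$\\
$n(\tau)$ & number of eigenvalues smaller than $\tau$\\
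$\ell=\ln(1+T/\lambda)$ & logarithmic factor, always above $1$\\
$J=\lceil\log_4N\rceil$ & number of stages\\
$B_i=\frac B4(2^{-i}+1/J)$ & budget of stage $i$\\
$c$ & positive universal constant, may change between lines\\\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\section{Lower Bound}

To compare our results with the earlier ones, we recall the quantity in which those are stated.

\begin{definition}[\citealp{valko2014}]
The \textbf{effective dimension} is the largest $d\le N$ with $(d-1)\lambda_d\le T/\ell$.
\end{definition}

\begin{theorem}\label{thm:lower}
The following bounds hold even if only unweighted graphs are considered.
\begin{enumerate}
\item[(a)] For every $B$, $\ \rho(B)\ge c\min\big\{\sqrt T,\sqrt{B^*/B}\big\}$.
\item[(b)] If $N\ge64$ and $B\le N/256$, then every learner with budget $B$ has regret at least $T/32$ on some graph with $d\le35$ and $\cR^*\le67\sqrt T$.
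\item[(c)] For every $B$, $\ \rho_{\rm pair}(B)\ge c\min\big\{\sqrt T,N/\sqrt B\big\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\lambda>T/N$, then the root mean square of every $f\in\cF(\cG)$ is below $1/\sqrt T$. A typical item can thus have a detectable payoff only if $\lambda$ is at most of order $T/N$. This is our main case, and there $B^*$ is of order $N^2/T$. At the other end, $\lambda=1$, it is of order $N$.
\end{remark}

\section{Algorithm}

SpectralForest shrinks the set of all nodes to a short list of candidates, and then runs the multi-armed bandit algorithm MOSS \citep{audibert2009} on that list. To shrink the list, it moves the candidates along random walks and merges those whose paths meet.

Given $q\in[0,\infty)^N$, the \emph{$q$-walk} at node $x$ moves to $y$, \emph{stops}, or \emph{dies}, with probabilities proportional to $w_{xy}$, $q_x$ and $\lambda$. The procedure $\textsc{Wilson}(S,q)$ builds a map $\phi$ with values in $\cV\cup\{\dagger\}$, initially undefined everywhere. From each node of $S$ in turn, it runs a $q$-walk until the walk is at a node $y$ where $\phi$ is defined, or stops at a node $y$, or dies. It then erases the loops of the walk in chronological order. On the remaining path, it sets $\phi$ to $\phi(y)$, to $y$, or to $\dagger$, respectively.

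\begin{algorithm}[ht]
\caption{SpectralForest}
\begin{algorithmic}
\STATE {\bfseries Input:} $N$, $T$, $\lambda$, budget $B$, probe access to $\cG$
\STATE {\bfseries Initialization:} probe all degrees, $S_J\gets\cV$
\STATE {\bfseries Run:}
\FOR{$i=J$ {\bfseries down to} $1$}
\STATE $q_x\gets\dfrac{4^iT}{|S_i|}\,\one\{x\in S_i\}+\dfrac{|S_i|}{B_i}\deg(x)$ for all $x$
\STATE $\phi_i\gets\textsc{Wilson}(S_i,q)$
\STATE $S_{i-1}\gets\phi_i(S_i)\setminus\{\dagger\}$ \quad (if $S_i$ is empty, skip the stage and let $S_{i-1}$ be empty)
\ENDFOR
\STATE Draw a uniformly random node $y_0$
\STATE Run MOSS on $S_0\cup\{y_0\}$ for $T$ steps
\end{algorithmic}
\end{algorithm}

The first term of $q$ stops a candidate before its expected payoff can change much. The second term limits the walk to its share of the budget. Hence a candidate caught behind a bottleneck that is too expensive to find stays on the list. The algorithm needs neither $d$ nor any eigenvector.

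\begin{theorem}\label{thm:upper}
Let $B\ge128NJ$. Then SpectralForest has budget $B$ and expected total running time $O(B)$, with probes at unit cost. On every graph, its regret is at most
$$c\,\min\left\{\sqrt{dT\ell\ln N},\ \ \Big(\frac N{\sqrt{BT}}+\sqrt{\ln N}\Big)\,\cR^*(\cG)\right\}.$$
\end{theorem}

Two variants of the algorithm cover the remaining cases of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:variants}
For every $B$, $\rho(B)\le\rho_{\rm pair}(B)\le16\sqrt T$. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda>T/N$ and $B\ge128NJ$, then $\rho(B)\le c\big(\sqrt{B^*/B}\,\ln N+\sqrt{\ln N}\big)$.
\item[(b)] If $B\le N^2$, then $\rho_{\rm pair}(B)\le c\,N\sqrt{(\ln N)/B}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\lambda\le T/N$ and $128NJ\le B\le N^2/(T\ln N)$, the three theorems determine the price up to universal constants:
$$\rho(B)=\Theta\left(\min\Big\{\sqrt T,\ \frac N{\sqrt{BT}}\Big\}\right).$$
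\end{remark}

\section{Analysis}

\paragraph{Preliminaries}
We use three known results.

\begin{lemma}[\citealp{lattimore2020}, Theorem 9.1]\label{lem:moss}
On $k$ arms with means in $[-1,1]$ and $1$-sub-Gaussian noise, the expected regret of MOSS against the best of these arms is at most $\min\{2T,\,39\sqrt{kT}+2k\}\le41\sqrt{kT}$.
\end{lemma}

The divergence decomposition \citep[Lemma 15.1]{lattimore2020} and Pinsker's inequality give:

\begin{lemma}\label{lem:tv}
Fix a learner and a distribution over graphs. Let $P_f$ be the joint law of the graph and of the whole run when the payoff function is $f$. For all $f,f'\in\R^N$,
$$\mathrm{TV}(P_f,P_{f'})\le\frac12\Big(\E_f\sum_{t=1}^T\big(f(a(t))-f'(a(t))\big)^2\Big)^{1/2}.$$
\end{lemma}

The next lemma is Wilson's theorem, applied to $\cG$ with an added root that is joined to each $x$ by two edges of weights $q_x$ and $\lambda$.

\begin{lemma}[\citealp{wilson1996}]\label{lem:wilson}
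The law of the map built by $\textsc{Wilson}(\cV,q)$ does not depend on the order in which the nodes are processed.
\end{lemma}

We need two standard consequences \citep[see][]{avena2018}. The matrix $K=(\Lambda+\diag q)^{-1}$ is symmetric, and its entries are nonnegative by the Neumann series. The probability $p(x)$ that a $q$-walk from $x$ stops at $y$ solves $(\Lambda+\diag q)p=q_y\one_{\{y\}}$, so $p(x)=K_{xy}q_y$. We may regard $\textsc{Wilson}(S,q)$ as the beginning of $\textsc{Wilson}(\cV,q)$. By Lemma~\ref{lem:wilson} any node can be processed first, and every node in the image of $\phi$ is a fixed point. Therefore
\begin{equation}\label{eq:forest}
\Pr(\phi(x)=y)=K_{xy}q_y,\qquad \E\,|\phi(S)\setminus\{\dagger\}|\le\sum_yq_yK_{yy}.
\end{equation}

\paragraph{Lower bound analysis}
The hard graphs consist of a large clique, the \emph{hub}, and $k$ clusters. All clusters but one are tied to the hub by enough edges to have almost the same payoff as the hub. A learner who knows the graph therefore faces two arms. The ties are hard to find, however, and a learner who does not find them faces $k$ arms. Below, we regard a random probe at $x$ as carrying a uniform number $u\in(0,1)$ and returning the $\lceil u\deg(x)\rceil$-th neighbor of $x$.

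\begin{definition}
A \textbf{$(k,M)$-hiding family} consists of disjoint nonempty node sets $V_1,\dots,V_k$ of equal size and unweighted graphs $\cG_z$, $z\in\{0,\dots,M\}^k$, such that:
\begin{enumerate}
\item[(i)] if $z_i=0$, then no edge of $\cG_z$ leaves $V_i$;
\item[(ii)] each allowed probe \textbf{tests} one pair $(i,j)$ with $j\ge1$, in the sense that its answer depends on $z$ only through $\one\{z_i=j\}$.
\end{enumerate}
We call $\cG_z$ \textbf{hard} if exactly one coordinate of $z$ is zero.
\end{definition}

\begin{lemma}\label{lem:hide}
Consider a $(k,M)$-hiding family with $k\ge16$. Every learner with budget $B\le kM/32$ has regret at least
$$\frac T8\min\Big\{1,\sqrt{\frac k{T+\lambda N}}\Big\}$$
on some hard graph.
\end{lemma}

\begin{proof}
Let $\Delta=\frac12\min\{1,\sqrt{k/(T+\lambda N)}\}$ and $f_i=\Delta\one_{V_i}$. If $z_i=0$, then $\|f_i\|_\Lambda^2\le\lambda\Delta^2N/k\le1$, so $f_i\in\cF(\cG_z)$.

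Draw $z$ uniformly from $\{1,\dots,M\}^k$ and consider three laws of the run. Under $P_0$, the graph is $\cG_z$ and the payoff is zero. Under $P_i'$, the graph is $\cG_z$ and the payoff is $f_i$. Under $P_i$, the payoff is $f_i$ and the graph is obtained by replacing $z_i$ with $0$. Let $T_i$ be the number of plays in $V_i$, and let $F_i$ be the event that the pair $(i,z_i)$ is tested.

The budget applies under $P_0$. If fewer than $M/2$ tests have been made with index $i$, then the next one discovers $z_i$ with conditional probability at most $2/M$. The expected number of indices that receive at least $M/2$ tests is at most $2B/M$. Hence
$$\sum_iP_0(F_i)\le\frac{4B}M\le\frac k8 .$$
Since $\sum_iT_i\le T$, we also have $\sum_iP_0(T_i\ge T/2)\le2\le k/8$.

With shared randomness, the runs under $P_i$ and $P_i'$ agree until $(i,z_i)$ is tested. Together with Lemma~\ref{lem:tv}, this gives
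$$P_i(T_i\ge T/2)\le P_i'\big(F_i\cup\{T_i\ge T/2\}\big)\le P_0(F_i)+P_0(T_i\ge T/2)+\frac\Delta2\sqrt{\E_0T_i}.$$
The average of the right side over $i$ is at most $\frac18+\frac18+\frac\Delta2\sqrt{T/k}\le\frac12$. Thus for some $i$, the expected regret under $P_i$ is at least $\Delta T/4$. The law $P_i$ is a mixture over hard graphs, so the same bound holds on one of them.
\end{proof}

To bound $\cR^*$ on the hard graphs, we use two consequences of $\|f\|_\Lambda\le1$ in an unweighted graph.
\begin{enumerate}
\item[(S1)] Among any $m$ edges, one has $|f(x)-f(y)|\le1/\sqrt m$.
\item[(S2)] If $x$ and $y$ have $m$ common neighbors, then $|f(x)-f(y)|\le\sqrt{2/m}$. Indeed, each common neighbor contributes at least $(f(x)-f(y))^2/2$ to $\|f\|_\Lambda^2$.
\end{enumerate}
In both constructions, each node $x\in\bigcup_iV_i$ has its own \emph{twin} $x'\notin\bigcup_iV_i$, and twins have consecutive labels. If exactly one of two twins occurs in a sorted adjacency list, exchanging it for the other moves no other entry.

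\begin{lemma}\label{lem:cliques}
Let $b\ge2$ be an integer with $k=\lfloor N/(4bT)\rfloor\ge1$. There is a $(k,b^2T)$-hiding family whose hard graphs have $\cR^*\le61\sqrt T$ and $d\le k+1$.
\end{lemma}

\begin{proof}
Start with disjoint cliques $V_1,\dots,V_k$ of size $s=2bT$. The remaining $N-ks\ge ks$ nodes form the hub, which contains the twins. Split $V_i$ into two halves, each made of $b$ blocks of size $T$. The edges between two blocks from opposite halves decompose into $T$ perfect matchings. This gives $M=b^2T$ edge-disjoint matchings in $V_i$, each with $T$ edges.

If $z_i=j\ge1$, then for each edge $xy$ of the $j$-th matching in $V_i$, replace the edges $xy$ and $x'y'$ by $xy'$ and $x'y$. If $z_i=0$, change nothing. The degrees do not depend on $z$. In the adjacency lists, a replacement only exchanges a node for its twin. Each list entry and each pair of nodes is affected by at most one matching, so this is a hiding family.

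The hub and each $V_i$ induce a clique minus a matching, on at least $s$ nodes. Two nodes in the same part have at least $s-4\ge2T$ common neighbors, so by (S2) their payoffs differ by at most $1/\sqrt T$. If $z_i\ne0$, then $2T$ edges join $V_i$ to the hub. By (S1), all payoffs in such a $V_i$ are within $3/\sqrt T$ of that of any hub node. On a hard graph, run MOSS on one hub node and one node of the detached clique. Its regret is at most $41\sqrt{2T}+3\sqrt T\le61\sqrt T$.

Finally, each of the $k+1$ parts has spectral gap at least $s-2>T$. Thus $\lambda_{k+2}>T$ and $d\le k+1$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $N\ge64$ and $k=\lfloor N/4\rfloor$, and let $\kappa,M$ be positive integers with $\kappa M\le N/4$. There is a $(k,M)$-hiding family for pair probes whose hard graphs have $\cR^*\le58\sqrt T+3T/\sqrt\kappa$. If $M=1$ and $\kappa=k$, then it is a hiding family for all probes, and its hard graphs have $d\le35$.
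\end{lemma}

\begin{proof}
Let $V_i=\{x_i\}$. The hub is a clique on the $N-2k\ge N/2$ nodes other than the $x_i$ and their twins. Choose disjoint subsets $H_1,\dots,H_M$ of the hub, each of size $\kappa$, and let $H_0$ be empty. Join $x_i$ to $H_{z_i}$, and join $x_i'$ to the rest of the hub.

A pair probe tests one pair $(i,j)$. Every hub node is adjacent to exactly one of $x_i$ and $x_i'$, so its degree is fixed and each entry of its list tests one pair. Any probe at $x_i$ or $x_i'$ depends only on $z_i$, which is a single test when $M=1$.

In a hard graph, one node is isolated, and every other node outside the hub has at least $\kappa$ hub neighbors. Two hub nodes have at least $\kappa$ common neighbors. By (S1) and (S2), the payoff of each non-isolated node is within $3/\sqrt\kappa$ of that of any hub node. Running MOSS on two nodes gives the bound on $\cR^*$.

Now let $\kappa=k\ge N/8$. Suppose that $g$ vanishes at the isolated node and sums to zero on the hub. Then $\sum_{\rm hub}g^2\le\frac2Ng\tp\cL g$. Comparing each remaining node with $\kappa$ of its hub neighbors gives
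$$\kappa\sum_{x\notin\rm hub}g(x)^2\le2g\tp\cL g+N\sum_{\rm hub}g^2\le4g\tp\cL g .$$
Thus $\|g\|_2^2\le\frac{34}Ng\tp\cL g$ on a subspace of codimension two. Hence $\lambda_3\ge N/34$ and $d\le35$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Prices are at least one, so in (a) and (c) we may ignore any case in which the minimum is bounded by a constant. In particular, assume $N\ge64$. The family of Lemma~\ref{lem:single} has $k\ge\max\{16,N/8\}$, and $T+\lambda N\le2N$. On this family, Lemma~\ref{lem:hide} gives regret at least $T/32$ whenever $B\le NM/256$.

For (b), take $M=1$ and $\kappa=k\ge T/8$.

For (c), let $\kappa=\lfloor\min\{N/4,N^2/(2048B)\}\rfloor$. If $\kappa=0$, then $N/\sqrt B$ is bounded. Otherwise $M=\lfloor N/(4\kappa)\rfloor\ge N/(8\kappa)$ satisfies $B\le NM/256$, and
$$\rho_{\rm pair}(B)\ge\frac{T/32}{58\sqrt T+3T/\sqrt\kappa}\ge c\min\{\sqrt T,N/\sqrt B\}.$$

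For (a), part (b) lets us assume $B>N/256$. Let $b=\lceil256B/N\rceil$, so that $2\le b\le512B/N$, and let $k=\lfloor N/(4bT)\rfloor$. If $k<16$, then $N<64bT$ and $B^*/B\le N^2/(BT)$ is bounded. Otherwise $k\ge N/(8bT)$, and the family of Lemma~\ref{lem:cliques} has
$$kM\ge\frac{Nb}8\ge32B,\qquad kT\ge\frac{N^2}{4096B}.$$
Dividing the bound of Lemma~\ref{lem:hide} by $61\sqrt T$, we get
$$\rho(B)\ge c\min\Big\{\sqrt T,\sqrt{\frac{kT}{T+\lambda N}}\Big\}\ge c\min\Big\{\sqrt T,\sqrt{\frac{B^*}B}\Big\}.$$
\end{proof}

\begin{remark}
Let $\lambda\le T/N$ and $16\le k\le T$. The hard graphs of Lemma~\ref{lem:cliques} have minimax regret $O(\sqrt T)$, yet a learner with at most $cN^2/(kT)$ probes suffers $c\sqrt{dT}$ on one of them. On these graphs, the rate $\sqrt{dT}$ is forced by computation alone.
\end{remark}

\paragraph{Regret analysis}
We control the regret of SpectralForest by the single quantity
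$$\Sigma=\sum_{i=0}^J4^{-i}\,\E|S_i| .$$
We then bound $\Sigma$ using any subspace on which smooth functions are uniformly small. Two choices of this subspace give the two bounds of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:loss}
For every $f$ with $\|f\|_\infty\le1$, the expected regret of SpectralForest is at most
$$\|f\|_\Lambda\sqrt{T\Sigma}+41\sqrt{T(\Sigma+1)} .$$
\end{lemma}

\begin{proof}
We follow an optimal node $x^*$ through the stages. Let $x_J=x^*$ and $x_{i-1}=\phi_i(x_i)$, with $\phi_i(\dagger)=\dagger$. Then $x_i\in S_i\cup\{\dagger\}$. Write $q^i$ and $K^i$ for the vector $q$ and the matrix $K$ of stage $i$. Extend any $g\in\R^N$ by $g(\dagger)=0$. By \eqref{eq:forest}, when $x_i\ne\dagger$,
$$\E[g(x_{i-1})\mid\text{earlier stages}]=\big(K^i\diag(q^i)g\big)(x_i)=g(x_i)-(K^i\Lambda g)(x_i).$$
Summing over the stages gives, for every $g$,
\begin{equation}\label{eq:dynkin}
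g(x^*)-\E g(x_0)=u\tp\Lambda g,\qquad\text{where}\quad u(y)=\sum_{i=1}^J\E\big[K^i_{x_iy}\one\{x_i\ne\dagger\}\big]\ge0 .
\end{equation}
The choice $g=u$ shows that $\|u\|_\Lambda^2\le u(x^*)$. By \eqref{eq:forest}, $K^i_{x^*y}q^i_y$ is a probability, so $K^i_{yx^*}\le|S_i|/(4^iT)$ for $y\in S_i$. Hence $\|u\|_\Lambda^2\le\Sigma/T$.

Next choose $g=f-\bar f\one$, where $\bar f$ is the mean of $f$, and note that $\|g\|_\Lambda\le\|f\|_\Lambda$. Let $\hat x=x_0$ if $x_0\ne\dagger$, and $\hat x=y_0$ otherwise. The node $y_0$ is uniform and independent of $x_0$, so $\E g(\hat x)=\E g(x_0)$. By \eqref{eq:dynkin} and the Cauchy--Schwarz inequality,
$$f(x^*)-\E f(\hat x)\le\|f\|_\Lambda\sqrt{\Sigma/T}.$$
Finally, $\hat x$ is one of the arms given to MOSS. Their expected number is at most $\Sigma+1$, so Lemma~\ref{lem:moss} and Jensen's inequality complete the proof.
\end{proof}

\begin{definition}
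For a subspace $U\subseteq\R^N$, let $\sigma_U(x)=\max\{g(x):g\in U,\ \|g\|_\Lambda\le1\}$. The \textbf{width} of $U$ is $\max_x\sigma_U(x)$.
\end{definition}

\begin{lemma}\label{lem:trace}
Let $U$ have codimension $r$, let $q\ge0$, and let $K=(\Lambda+\diag q)^{-1}$. Then
$$\sum_xq_xK_{xx}\le r+\sum_xq_x\sigma_U(x)^2 .$$
\end{lemma}

\begin{proof}
Take a $\Lambda$-orthonormal basis $g_1,\dots,g_N$ whose last $N-r$ vectors span $U$. Then $\Lambda^{-1}=\sum_jg_jg_j\tp$ and $\sigma_U(x)^2=\sum_{j>r}g_j(x)^2$. So $X=(\diag q)^{1/2}\Lambda^{-1}(\diag q)^{1/2}$ is the sum of a matrix of rank at most $r$ and a positive semidefinite matrix of trace $\sum_xq_x\sigma_U(x)^2$. Let $\xi_1\ge\dots\ge\xi_N\ge0$ be the eigenvalues of $X$. By Weyl's inequalities, $\sum_{j>r}\xi_j$ is at most this trace. The claim follows from
$$\sum_xq_xK_{xx}=\tr\big(X(I+X)^{-1}\big)=\sum_j\frac{\xi_j}{1+\xi_j}\le r+\sum_{j>r}\xi_j .$$
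\end{proof}

The following lemma is the only one that uses the bound on the weights. That bound makes the cost independent of the number of edges.

\begin{lemma}\label{lem:sizes}
Let $B\ge128NJ$ and $\tau_i=32N/B_i$, so that $\tau_i\le128NJ/B\le1$. If some subspace $U$ has codimension $r$ and width at most $\eta$, then
$$\Sigma\le8\Big(1+r+JT\eta^2+\sum_{i=1}^J4^{-i}n(\tau_i)\Big).$$
\end{lemma}

\begin{proof}
Let $U_i$ consist of the vectors of $U$ that are orthogonal to all eigenvectors of $\Lambda$ with eigenvalue below $\tau_i$. Its codimension is at most $r+n(\tau_i)$. If $g\in U_i$ and $\|g\|_\Lambda\le1$, then $\|g\|_2^2\le1/\tau_i$. Since $w_{xy}\le1$,
$$\deg(x)g(x)^2\le2\sum_yw_{xy}(g(x)-g(y))^2+2\sum_yw_{xy}g(y)^2\le2+\frac2{\tau_i}\le\frac{B_i}{8N}.$$
Thus $\sum_x\deg(x)\sigma_{U_i}(x)^2\le B_i/8$, and also $\sigma_{U_i}(x)\le\eta$. By \eqref{eq:forest} and Lemma~\ref{lem:trace},
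\begin{equation}\label{eq:rec}
\E\big[|S_{i-1}|\ \big|\ S_i\big]\le r+n(\tau_i)+4^iT\eta^2+\frac{|S_i|}8 .
\end{equation}
Take expectations, multiply by $4^{1-i}$, and sum over $i$. Since $4^{-J}|S_J|\le1$,
$$\Sigma\le1+\frac43r+4\sum_i4^{-i}n(\tau_i)+4JT\eta^2+\frac\Sigma2 ,$$
which gives the claim.
\end{proof}

It remains to relate widths to $\cR^*$. We first dispose of the graphs with very small minimax regret.

\begin{lemma}\label{lem:small}
On every graph, either $\cR^*\ge\sqrt T/8$, or every learner has regret at most $4\cR^*$.
\end{lemma}

\begin{proof}
Let $f\in\cF(\cG)$ maximize $\omega=\max f-\min f$. Every learner has regret at most $T\omega$. Let $g=\alpha(f-\bar f\one)$ with $\alpha=\min\{1,1/(2\omega\sqrt T)\}$. Then $\|g\|_\infty\le1/(2\sqrt T)$ and $\pm g\in\cF(\cG)$. By Lemma~\ref{lem:tv}, $\mathrm{TV}(P_g,P_{-g})\le1/2$. For any sequence of plays, the regrets under $g$ and $-g$ are nonnegative and sum to $T\alpha\omega$. The two expected regrets therefore sum to at least $T\alpha\omega/2$. Hence $\cR^*\ge T\alpha\omega/4=\min\{T\omega/4,\sqrt T/8\}$.
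\end{proof}

The next proof uses the maximal-volume principle \citep{goreinov2001}.

\begin{lemma}\label{lem:width}
Let $\eta=4(\cR^*+\sqrt T)/T$. If $\eta<1$, then some subspace has codimension at most $T\eta^2$ and width at most $\eta$.
\end{lemma}

\begin{proof}
Let $r=\lfloor T\eta^2\rfloor$, so that $16\le r<N$. For $A\subseteq\cV$, let $C_A$ be the principal submatrix of $\Lambda^{-1}$ on $A$. Choose $A$ of size $r$ with the largest $\det C_A$, and let $U$ consist of the functions vanishing on $A$. Suppose that $\sigma_U(x)>\eta$ for some $x$, and let $A'=A\cup\{x\}$.

For $y\in A'$, let $h_y$ be the function of least $\Lambda$-norm that equals one at $y$ and zero on the rest of $A'$. Then
$$\|h_y\|_\Lambda^2=(C_{A'}^{-1})_{yy}=\frac{\det C_{A'\setminus\{y\}}}{\det C_{A'}}\le\frac{\det C_A}{\det C_{A'}}=\|h_x\|_\Lambda^2=\frac1{\sigma_U(x)^2}<\frac1{\eta^2}.$$
Outside $A'$ we have $\Lambda h_y=0$. So $h_y(v)$ is the probability that the walk with $q=0$, started at $v$, first enters $A'$ at $y$ before it dies. In particular, $h_y\ge0$ and $\sum_yh_y\le1$. It follows that $f_y=\eta h_y/2$ belongs to $\cF(\cG)$.

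Fix any learner, and let $Z_y=\sum_th_y(a(t))\in[0,T]$. Since $\sum_yZ_y\le T$, some $y$ has $\E_0Z_y\le T/(r+1)\le1/\eta^2$ under the zero payoff. By Lemma~\ref{lem:tv} and $h_y^2\le h_y$, we have $\mathrm{TV}(P_0,P_{f_y})\le1/4$. Hence
$$\E_{f_y}Z_y\le\frac T{r+1}+\frac T4\le\frac T2 .$$
The expected regret under $f_y$ equals $\frac\eta2(T-\E_{f_y}Z_y)\ge\eta T/4=\cR^*+\sqrt T$. The learner was arbitrary, so this contradicts the definition of $\cR^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\textbf{Probes and time:} In stage $i$, each step of a walk is a move with probability at most $1/(1+|S_i|/B_i)$. A walk thus makes at most $B_i/|S_i|$ moves in expectation, at one probe each. The expected number of probes is at most $N+\sum_iB_i\le N+B/2\le B$. A stage takes time linear in $N$ plus its number of moves. Only one index of MOSS changes per step, so with a heap it takes time $O(N+T\ln N)$. The total is $O(B)$.

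\textbf{Bound in terms of $d$:} The regret never exceeds $2T$, so assume $d\ell<T$. Then $d<N$, and the definition of $d$ gives $\lambda_{d+1}>T/(d\ell)>1$. Hence $n(\tau_i)\le d$. The span of the last $N-d$ eigenvectors has width at most $\sqrt{d\ell/T}$. Lemma~\ref{lem:sizes} gives $\Sigma\le cJd\ell$, and Lemma~\ref{lem:loss} gives the first bound.

\textbf{Bound in terms of $\cR^*$:} By Lemma~\ref{lem:small}, we may assume $\cR^*\ge\sqrt T/8$. The number $\eta$ of Lemma~\ref{lem:width} then satisfies
\begin{equation}\label{eq:eta}
4\sqrt T\le T\eta\le36\,\cR^* .
\end{equation}
If $\eta\ge1$, then every learner has regret at most $2T\le72\cR^*$. Otherwise, Lemma~\ref{lem:width} gives a subspace $U$ of codimension $r\le T\eta^2$ and width at most $\eta$. This subspace also limits the number of small eigenvalues. By Lemma~\ref{lem:trace} with $q=\tau\one$,
$$\frac{n(\tau)}2\le\sum_j\frac\tau{\lambda_j+\tau}\le r+\tau N\eta^2 .$$
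Since $\tau_i\le128\cdot2^iN/B$, we get $\sum_i4^{-i}n(\tau_i)\le r+256N^2\eta^2/B$. Lemma~\ref{lem:sizes} now yields
$$\Sigma+1\le c\,T\eta^2\Big(J+\frac{N^2}{BT}\Big).$$
The second bound follows from Lemma~\ref{lem:loss} and \eqref{eq:eta}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:variants}}]
Every learner has regret at most $2T$, so Lemma~\ref{lem:small} gives the bound $16\sqrt T$. As in the previous proof, we may assume that \eqref{eq:eta} holds, that $\eta<1$, and that $U$ is given by Lemma~\ref{lem:width}.

For (a), run SpectralForest with $\bar\lambda=\max\{\lambda,128NJ/B\}$ in place of $\lambda$, and apply Lemmas~\ref{lem:loss} and~\ref{lem:sizes} to $\bar\Lambda=\cL+\bar\lambda I$. The width of $U$ can only decrease, and no eigenvalue of $\bar\Lambda$ is below any $\tau_i$. Therefore $\Sigma+1\le cJT\eta^2$. For $f\in\cF(\cG)$, we have $\|f\|_{\bar\Lambda}^2\le\bar\lambda/\lambda$. The regret is thus at most
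$$c\,T\eta\sqrt{J\bar\lambda/\lambda}\le c\Big(\sqrt J+J\sqrt{\frac N{\lambda B}}\Big)\cR^*,$$
and $N/\lambda\le2B^*$ because $\lambda>T/N$.

For (b), omit the degree probes and replace $\deg(x)$ by $N$ in the definition of $q$. Simulate the $q$-walk as follows. At $x$, stop, die, or propose, with probabilities proportional to $q_x$, $\lambda$ and $N$. A proposal draws a uniform node $y$, probes $w_{xy}$, and moves to $y$ with probability $w_{xy}$. Once rejected proposals are ignored, this is the $q$-walk. Each walk makes at most $B_i/|S_i|$ proposals in expectation, so the budget is respected.

Lemma~\ref{lem:loss} still holds, since its proof uses only $q_x\ge4^iT/|S_i|$ on $S_i$. Suppose that $B\ge32JN^2\eta^2$. Then $\sum_xN\sigma_U(x)^2\le B_i/8$, and Lemma~\ref{lem:trace} applied to $U$ gives \eqref{eq:rec} without the term $n(\tau_i)$. Hence $\Sigma+1\le cJT\eta^2$, and the regret is at most $c\sqrt J\,\cR^*$. If instead $B<32JN^2\eta^2$, then the regret is at most
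$$2T\le2T\eta\,N\sqrt{32J/B}\le c\,N\sqrt{J/B}\ \cR^* .$$
As $B\le N^2$, both cases give the claim.
\end{proof}

\section{Conclusion}

We asked how far the computational saving of Spectral Thompson Sampling can be pushed. For bounded weights, its guarantee in terms of the effective dimension needs order $N$ probes. A total of $O(N\ln N)$ operations already gives expected regret $\sqrt{dT}$, up to logarithms. The minimax regret of the given graph is more expensive. Up to logarithms, it takes $N^2/(T+\lambda N)$ probes, or $N^2$ if only similarities can be evaluated, and Theorem~\ref{thm:lower} gives the loss for smaller budgets. Our upper bounds hold in expectation, whereas the bound for SpectralTS holds with high probability. We leave open the logarithmic factors in Theorems~\ref{thm:upper} and~\ref{thm:variants}, and the price of budgets between $N$ and $N\ln N$.

\end{document}
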